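\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Oscillating, skew and reflected processes]{Oscillating, Skew and Reflected\\ Fractional Brownian Motion}
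\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article we link equations with a discontinuous diffusion coefficient to equations involving local time, for a fractional Brownian motion $B$ with any Hurst index $H<\frac12$. We consider the Euler scheme with step $1/n$ for $dX=\sigma(X)\,dB$, where $\sigma$ takes one positive value on each half-line. If the two values tend to $1$ and differ by a multiple of $n^{2H-1}$, the scheme converges to skew fractional Brownian motion. If they are fixed and distinct, it converges to a process that is reflected at zero once it reaches the side with the smaller value. The first result extends to coefficients with total variation of order $n^{2H-1}$, and every finite signed measure arises as a limiting drift. The second rests on a proof that skew fractional Brownian motion becomes reflected as its skewness tends to infinity.
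\end{abstract}

\maketitle

\section{Introduction}
Stochastic differential equations with a discontinuous diffusion coefficient describe motion whose variability changes between regions. The basic example is
\begin{equation}\label{sde}
X_t=X_0+\int_0^t\sigma(X_s)\,dB_s,\qquad \sigma(x)=\alpha_+\1_{x\ge0}+\alpha_-\1_{x<0},
\end{equation}
with $\alpha_\pm>0$. For a standard Brownian motion $B$ and the It\^o integral, the solution is the oscillating Brownian motion \cite{KW}. Tanaka's formula gives
\begin{equation}\label{osc}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0},
\end{equation}
where $Y$ is the skew Brownian motion \cite{HS}, that is,
\begin{equation}\label{skew}
Y_t=y+B_t+\beta L^0_t(Y).
\end{equation}
Here $L^0$ is the symmetric local time and $\beta=(\alpha_--\alpha_+)/(\alpha_-+\alpha_+)$. Le Gall \cite{LG} extended this correspondence to coefficients of bounded variation on one side and measure-valued drifts on the other.

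For fractional Brownian motion the two equations have been studied separately. Garz\'on, Le\'on and Torres \cite{GLT} solved \eqref{sde} for $H>\frac12$, as a first step towards a fractional skew Brownian motion. Their solution has the form \eqref{osc} with $Y=y+B$, so no local time appears. This formula led Ilmonen, Torres and Viitasaari \cite{ITV} to introduce oscillating Gaussian processes. They point out that no connection between \eqref{sde} and \eqref{skew} is known in the fractional setting.

Equation \eqref{skew} has been treated within the theory of regularisation by noise. It is well posed for $H<\frac14$ by \cite{CG} and for $H=\frac14$ by \cite{ART}, see also \cite{BOPP}. Butkovsky, L\^e and Mytnik \cite{BLM} proved weak existence for measure-valued drifts and all $H<\frac12$, and Butkovsky and Mytnik \cite{BM} obtained uniqueness for $H<\frac13$. For recent work on integrable drifts, see \cite{BLMa}. Gouden\`ege, Haress and Richard \cite{GHR} approximate \eqref{skew} by smoothing the drift. They observe that no finite $\beta$ gives a reflected process, and they leave the approximation of reflected processes open.

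We supply a connection between the two equations for every $H<\frac12$. In the Brownian case the local time is an It\^o correction, so we keep the left-point rule and study the Euler scheme for \eqref{sde} with step $1/n$. A fractional Brownian path crosses zero in about $n^{1-H}$ steps, and each crossing overshoots by about $n^{-H}$. This suggests the parameter
\begin{equation}\label{betan}
\beta_n=n^{1-2H}\,\frac{\alpha_--\alpha_+}{\alpha_-+\alpha_+}.
\end{equation}
Let $\alpha_\pm$ depend on $n$ and have positive finite limits. Our main result, Theorem \ref{thm:main}, states that if $\beta_n\to\beta\in[-\infty,\infty]$, then the scheme converges in probability to \eqref{osc}. For finite $\beta$ the process $Y$ solves \eqref{skew}. For $\beta=\pm\infty$ it is a fractional Brownian motion with a one-way reflecting barrier at zero. In particular, fixed parameters $\alpha_+\ne\alpha_-$ always produce total reflection, however close they are. Theorem \ref{thm:bv} is the counterpart of Le Gall's correspondence for coefficients with total variation of order $n^{2H-1}$.

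The main difficulty is the case $\beta=\infty$. An infinitely strong push at a single point could conceivably give a self-similar barrier that is still permeable, like the one of skew Brownian motion. We exclude this by using the negative correlation of the increments. A Gaussian integration by parts bounds a sum of nonnegative terms, one for each time scale, and a permeable barrier would make that sum diverge.

Some of our tools have well-known origins. Freezing the drift along dyadic scales comes from stochastic sewing with random controls \cite{Le,ABLM,BLM}. Iterated integrals are estimated by local nondeterminism in \cite{BOPP}. Deducing pathwise statements from order and equality in law is classical in one dimension, and is used for fractional noise in \cite{BM}. For high-frequency approximations of the local time of $B$ itself, see \cite{JNP} and the references there.

The article is structured as follows. Section \ref{sec:skew} constructs the limit processes. Since we need all $H<\frac12$, signed measures and a particular stability estimate, the construction is self-contained. Section \ref{sec:euler} contains the main theorems and their proofs. Section \ref{sec:disc} lists some remaining questions.

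\section{Skew fractional Brownian motions}\label{sec:skew}
Throughout, $0<H<\frac12$, $h=H-\frac12$ and $\kappa=(1-2H)/8$. Let $W$ be a two-sided Brownian motion with respect to a filtration $(\F_t)_{t\in\R}$, and let
$$
B_t=c_H\int_\R\big[(t-r)_+^h-(-r)_+^h\big]\,dW_r,\qquad \E B_1^2=1 .
$$
For $s,x\ge0$ we have $B_{s+x}-B_s=R_s(x)+S_s(x)$, where
\begin{align*}
R_s(x)&=c_H\int_s^{s+x}(s+x-r)^h\,dW_r,\\
S_s(x)&=c_H\int_{-\infty}^s\big[(s+x-r)^h-(s-r)^h\big]\,dW_r .
\end{align*}
The process $R_s$ is independent of $\F_s$, and $S_s$ is $\F_s$-measurable. The Gaussian density $p_x$ of $R_s(x)$ satisfies $\|p_x\|_\infty\le Cx^{-H}$ and $\|p_x'\|_\infty\le Cx^{-2H}$. We shall also use the beta integral
\begin{equation}\label{beta}
\int_x^t(r-x)^{-h-1}(t-r)^h\,dr=\Gamma(-h)\Gamma(1+h),\qquad x<t.
\end{equation}

We work on $[0,T]$ for an arbitrary integer $T\ge2$. Convergence of processes means uniform convergence in probability, that is, convergence in $d(Y,Y')=\E[1\wedge\sup_{t\le T}|Y_t-Y'_t|]$. The letter $I$ denotes a subinterval of $[0,T]$, and $K(I)$ is the increment of $K$ over $I$. We write $V$ for the total variation process of $K$, and $\|\nu\|$ for the total variation norm of a measure. Unless stated otherwise, constants depend only on $H$, $T$ and a bound $M$ for $|y|$ and $\|\nu\|$.

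\begin{definition}[Skew fractional Brownian motion]
Let $\nu$ be a finite signed measure on $\R$. A solution of
\begin{equation}\label{eq:nu}
Y_t=y+B_t+\int_\R L_t^a\,\nu(da)
\end{equation}
is a continuous adapted process $Y$ that has a jointly continuous local time (occupation density) $L_t^a$ and satisfies \eqref{eq:nu} almost surely. For $\nu=\beta\delta_0$ we call it a skew fractional Brownian motion and denote it by $Y^\beta$.
\end{definition}

Let $\phi(x)=1/(\pi\cosh x)$ and $\phi_\eta(x)=\phi(x/\eta)/\eta$. Note that $|\phi'|\le\phi$. Put $\nu^\eta=\nu*\phi_\eta$, and let $Z^{\nu,\eta}$ solve
$$
Z_t=y+B_t+\int_0^t\nu^\eta(Z_r)\,dr .
$$
This solution is nondecreasing in $y$ and in $\nu$.

\begin{theorem}\label{thm:wp}
For every $y\in\R$ and every finite signed measure $\nu$, Equation \eqref{eq:nu} has a pathwise unique solution $Y$, and $Y$ is adapted to $(B_t)_{t\ge0}$. If $y_n\to y$, $\eta_n\to0$, $\sup_n\|\nu_n\|<\infty$ and $\nu_n\to\nu$ vaguely, then $Z^{\nu_n,\eta_n}$, started from $y_n$, converges to $Y$.
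\end{theorem}

The proof is given at the end of the section. We begin with two lemmas on conditioning.

\begin{lemma}\label{lem:mean}
Let $Y=B+K$, where $K$ is continuous and adapted and $\E V_T<\infty$. For $u>0$ and every bounded, continuous and integrable $f$,
\begin{equation}\label{mean}
\int_0^T\big|\E f(Y_r)-\E f(B_r+K_{(r-u)_+})\big|\,dr\le C\|f\|_1u^{1-2H}\,\E V_T .
\end{equation}
Moreover, $\E V_T\le C$ for $Y=Z^{\nu,\eta}$, uniformly in $\eta$.
\end{lemma}
\begin{proof}
The difference $\E f(B_r+K_{(r-\ell)_+})-\E f(B_r+K_{(r-2\ell)_+})$ vanishes for $r\le\ell$. For $r>\ell$, conditioning on $\F_{r-\ell}$ bounds it by $C\|f\|_1\ell^{-2H}\E[V_{r-\ell}-V_{(r-2\ell)_+}]$. Integrating in $r$ and summing over $\ell=u/2,u/4,\dots$ gives \eqref{mean}. For $Z^{\nu,\eta}$ take $f=|\nu|^\eta$. Since $\E f(B_r+K_{(r-u)_+})\le C(u\wedge r)^{-H}$, we get $\E V_T\le Cu^{-H}+Cu^{1-2H}\E V_T$ for $u\le1$. Now choose $u$ small.
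\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $0<\ell\le1$, let $(\xi_r)_{\ell\le r\le T}$ be a measurable adapted process with values in $[0,b]$, and put $\bar\xi_r=\E[\xi_r\mid\F_{r-\ell}]$. With probability at least $1-C\ell^{-2}\exp(-\ell^{-\kappa})$, all $I\subset[\ell,T]$ satisfy
$$
\Big|\int_I(\xi_r-\bar\xi_r)\,dr\Big|\le\ell^\kappa\int_I\bar\xi_r\,dr+3b\,\ell^{1-2\kappa}.
$$
\end{lemma}
\begin{proof}
Put $\eps=\ell^\kappa$, fix $I$ and a sign, and set
$$
U_\theta=\frac\eps b\sum_{r\in I\cap(\theta+\ell\mathbb Z)}\big(\pm(\xi_r-\bar\xi_r)-\eps\bar\xi_r\big).
$$
Since $e^{\pm\eps z}\le1+(\pm\eps+\eps^2)z$ on $[0,1]$, successive conditioning gives $\E e^{U_\theta}\le1$. By the inequalities of Jensen and Markov, $\ell^{-1}\int_0^\ell U_\theta\,d\theta$ exceeds $1/\eps$ with probability at most $e^{-1/\eps}$. Take a union bound over the signs and over intervals with endpoints in $\ell\mathbb Z$. Passing to general intervals costs at most $2b\ell$.
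\end{proof}

The next result approximates local time with a small \emph{relative} error. Its additive error is of smaller order than $\ell^{1/2}$, while the smoothing takes place on the larger scale $\ell^H$.

\begin{proposition}\label{prop:lt}
Let $Y=B+K$, where $K$ is continuous, adapted and of finite variation, and $K_0=y$. Then $Y$ has a jointly continuous local time $L$. For $\ell=2^{-j}$, $j\ge0$, put
$$
A_\ell^a(I)=\int_{I\cap[\ell,T]}p_\ell\big(\E[B_r\mid\F_{r-\ell}]+K_{r-\ell}-a\big)\,dr ,
$$
and let $I^\ell=[(\inf I-\ell)_+,\sup I]$. There are events $\Omega_\ell$, increasing as $\ell$ decreases, such that $\P(\Omega_\ell^c)\le C\ell+\P(V_T>1/(4\ell))$ and, on $\Omega_\ell$, for all $a$ and $I$,
\begin{equation}\label{lt}
|L^a(I)-A^a_\ell(I)|\le C\big(\ell^\kappa A^a_\ell(I)+\ell^{8\kappa}V(I^\ell)+\ell^{\frac12+2\kappa}\big).
\end{equation}
\end{proposition}
\begin{proof}
Apply Lemma \ref{lem:chernoff}, with $b=C\ell^{-H}$, to
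$$
\xi_r=p_{\ell/2}\big(\E[B_r\mid\F_{r-\ell/2}]+K_{r-\ell}-a\big)
$$
for each $a\in\ell^2\mathbb Z$ with $|a|\le1/\ell$. Let $\Omega_\ell$ be the event that these conclusions hold at $\ell$ and at all smaller dyadic scales, and that both $V_T$ and $|y|+\sup_{0\le s\le r\le T}|\E[B_r\mid\F_s]|$ are at most $1/(4\ell)$. The last supremum is integrable by Doob's inequality, so $\P(\Omega_\ell^c)$ is bounded as claimed.

The integrand of $A_\ell^a$ is $\bar\xi_r$. That of $A^a_{\ell/2}$ differs from $\xi_r$ by at most $C\ell^{-2H}(V_r-V_{r-\ell})$, and the times $r\in[\ell/2,\ell]$ contribute at most $C\ell^{1-H}$. Since $1-2H=8\kappa$ and $1-H-2\kappa=\frac12+2\kappa$, we obtain \eqref{lt} with $A^a_{\ell/2}$ in place of $L^a$, for the levels of the grid. It extends to $|a|\le1/\ell$ because the integrands are $C\ell^{-2H}$-Lipschitz in $a$. For $|a|>1/\ell$ they are at most $C\ell$.

The errors are geometrically summable. Iteration thus gives \eqref{lt} with any $A^a_{\ell'}$, $\ell'<\ell$, in place of $L^a$, and shows that $A^a_{\ell'}([0,t])$ converges uniformly in $(a,t)$. The limit is jointly continuous. It is the occupation density, since $\int f(a)A^a_{\ell'}(I)\,da\to\int_If(Y_r)\,dr$ in probability for smooth compactly supported $f$.
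\end{proof}

\begin{definition}
A continuous path $Y=B+K$ with $K_0=y$ is an $(\eps,\eta)$-solution for $\nu$ if, for all $I$,
\begin{equation}\label{approx}
\int_I(\nu-\eps|\nu|)^\eta(Y_r)\,dr-\eps\eta\le K(I)\le\int_I(\nu+\eps|\nu|)^\eta(Y_r)\,dr+\eps\eta .
\end{equation}
\end{definition}

\begin{corollary}\label{cor:approx}
Let $\eta$ be small enough, and let $\ell\in[\eta^2,2\eta^2)$ be dyadic. Let $Y$ be either a solution of \eqref{eq:nu} or $Z^{\nu,\zeta}$ with $\zeta\le\eta$. On $\Omega_\ell$, $Y$ is a $(C\eta^{2\kappa},\eta)$-solution for $\nu$, and $V(I)\le\eta$ whenever $|I|\le\eta^2$.
\end{corollary}
\begin{proof}
In the first case put $\zeta=0$ and $\phi_0=\delta_0$. Then $K(I)=\int\phi_\zeta*L(I)\,d\nu$ and $V(I)\le\int\phi_\zeta*L(I)\,d|\nu|$ in both cases.

If $|x|\le\ell^{H-\kappa}$ and $|z|\le\ell^{H+3\kappa}$, then $p_\ell(x+z)/p_\ell(x)=1+O(\ell^\kappa)$. Since $\eta\le\ell^{H+4\kappa}$, the tails of $p_\ell$ and $\phi$ now give $|\phi_\theta*p_\ell-p_\ell|\le C\ell^\kappa p_\ell+C\ell$ for $0\le\theta\le\eta$. Put $F(I)=\int A_\ell(I)\,d|\nu|$ and $e=\ell^{1/2+2\kappa}$. By \eqref{lt}, for these $\theta$,
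\begin{equation}\label{harnack}
\int|\phi_\theta*L(I)-A_\ell(I)|\,d|\nu|\le C\big(\ell^\kappa F(I)+\ell^{8\kappa}V(I^\ell)+e\big).
\end{equation}
If $|I|\le\ell$, then $F(I)\le Ce$. Hence $v=\sup_{|I|\le\ell}V(I)$ satisfies $v\le Ce+C\ell^{8\kappa}v$, so $v\le Ce$. For general $I$ we then have $V(I^\ell)\le V(I)+Ce$, and \eqref{harnack} gives $V(I)\le CF(I)+Ce$. The right-hand side of \eqref{harnack} is therefore at most $C(\ell^\k&#97;ppa F(I)+e)$. Taking $\theta=\eta$ shows that $F(I)\le2\int_I|\nu|^\eta(Y_r)\,dr+Ce$. Comparing $\theta=\zeta$ with $\theta=\eta$ now gives \eqref{approx}.
\end{proof}

We next trap approximate solutions between the processes $Z^\pm=Z^{\nu\pm6\eps|\nu|,\eta}$, and show that these two are close.

\begin{lemma}\label{lem:compare}
Let $\eps\le1/10$, and let $Y=B+K$ be continuous with $K_0=y$. The left inequality in \eqref{approx} implies $Y\ge Z^--3\eps\eta$. The right one implies $Y\le Z^++3\eps\eta$.
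\end{lemma}
\begin{proof}
If the first conclusion fails, there is an interval $I$ over which $Z^--Y$ passes from $\eps\eta$ to $3\eps\eta$ and stays between these values. On $I$, the bound $|\phi'|\le\phi$ gives $|\nu^\eta(Y)-\nu^\eta(Z^-)|\le4\eps|\nu|^\eta(Z^-)$ and $|\nu|^\eta(Y)\le2|\nu|^\eta(Z^-)$. Hence $(\nu-\eps|\nu|)^\eta(Y)\ge(\nu-6\eps|\nu|)^\eta(Z^-)$ there. So $Z^--Y$ increases by at most $\eps\eta$ over $I$, a contradiction. The second claim is symmetric.
\end{proof}

\begin{lemma}\label{lem:close}
Let $\omega(\eps,\eta)$ be the supremum of $d(Z^+,Z^-)$ over $|y|,\|\nu\|\le M$. Then $\omega(\eps,\eta)\to0$ as $(\eps,\eta)\to(0,0)$.
\end{lemma}
\begin{proof}
We first prove that, uniformly in $\eta$ and for $\|\nu\|,\|\nu'\|\le2M$,
\begin{equation}\label{char}
\big|\E\exp(i\lambda Z_t^{\nu,\eta})-\E\exp(i\lambda Z_t^{\nu',\eta})\big|\le C|\lambda|\,\|\nu-\nu'\| .
\end{equation}
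Write $Z=Z^{\nu,\eta}$ and $b=\nu^\eta$. Then
$$
e^{i\lambda Z_t}=e^{i\lambda(y+B_t)}+i\lambda\int_0^te^{i\lambda(B_t-B_s)}\,b(Z_s)e^{i\lambda Z_s}\,ds .
$$
The transform $\hat b$ decays exponentially, and $|\hat b|\le\|\nu\|$. Fourier inversion and iteration give $\E e^{i\lambda Z_t}=\sum_{k<N}T_k+T_N'$, where
$$
T_k=\int_{t>t_1>\dots>t_k>0}\int_{\R^k}\prod_{j=1}^k\frac{i\lambda_{j-1}\hat b(\lambda_j-\lambda_{j-1})}{2\pi}\;\E\, e^{i\lambda_ky+i\sum_{j=0}^k\lambda_j(B_{t_j}-B_{t_{j+1}})} .
$$
Here $\lambda_0=\lambda$, $t_0=t$ and $t_{k+1}=0$. The remainder $T_k'$ has $Z_{t_k}$ in place of $y+B_{t_k}$ as the coefficient of $i\lambda_k$.

Put $\tau_j=t_j-t_{j+1}$, and let $Q$ be the conditional variance of the sum in the exponent given $\F_0$. Then $Q=\int_0^tg^2$, where $g$ is the kernel of that sum with respect to $W$. By \eqref{beta}, the step function $\sum\lambda_j\1_{(t_{j+1},t_j]}$ is, on $[0,t]$, a multiple of the right-sided fractional integral of $g$ of order $-h$. The Hardy--Littlewood inequality, used as in \cite{MMV}, and H\"older's inequality yield
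$$
Q\ge c\Big(\sum_j|\lambda_j|^{1/H}\tau_j\Big)^{2H}\ge c\,(k+1)^{2H-1}\sum_j\lambda_j^2\tau_j^{2H}.
$$
Also, each increment has conditional variance at least $c\tau_j^{2H}$ given the earlier ones, which bounds the covariance determinant from below. These two facts give, respectively,
$$
e^{-Q/4}\prod_{j=1}^{k-1}|\lambda_j|\le\prod_{j=1}^{k-1}Ck^{\frac12-H}\tau_j^{-H},\qquad\int_{\R^k}e^{-Q/4}\,d\lambda_1\cdots d\lambda_k\le\prod_{j=1}^kC\tau_j^{-H}.
$$
Integrating over the simplex, we find for $k\ge1$ that
$$
|T_k|\le|\lambda|\,\|\nu\|^ka_k,\qquad a_k=\frac{C^kk^{k(1-2H)/2}}{\Gamma(1+k(1-2H))},\qquad a_k^{1/k}\to0 .
$$
In $T_k'$, condition on $\F_{t_k}$ and integrate out $\lambda_k$ first. The same estimate gives $|T_k'|\le C|\lambda|\,\|\hat b\|_1\|\nu\|^{k-1}a_{k-1}\to0$. Hence $\E e^{i\lambda Z_t}=\sum_kT_k$. Replacing the factors $\hat b$ one at a time proves \eqref{char}.

Now take any sequence of admissible data with $(\eps,\eta)\to(0,0)$. The pairs $(Z^+,Z^-)$ are tight in $C([0,T])^2$ by Corollary \ref{cor:approx}, since $\P(\Omega_\ell^c)\le C\ell$ by Lemma \ref{lem:mean}. In any subsequential limit the two components are ordered. By \eqref{char} they have the same law at each time, so they coincide.
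\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
Since $Z^-\le Z^{\nu,\eta}\le Z^+$, Lemma \ref{lem:compare} gives, for any continuous process $Y$,
\begin{equation}\label{stab}
d(Y,Z^{\nu,\eta})\le\omega(\eps,\eta)+3\eps\eta+\P\big(Y\text{ is not an $(\eps,\eta)$-solution for }\nu\big).
\end{equation}
By Corollary \ref{cor:approx}, every solution is therefore the limit of $Z^{\nu,\eta}$. This proves uniqueness. In the same way,
\begin{equation}\label{cauchy}
\lim_{\eta\to0}\ \sup_{|y|,\|\nu\|\le M}\ \sup_{\zeta\le\eta}d(Z^{\nu,\zeta},Z^{\nu,\eta})=0 .
\end{equation}
Thus $Z^{\nu,\zeta}$ converges to a process $Y$ adapted to $B$. Its drift has finite variation by Lemma \ref{lem:mean} and Fatou's lemma, so $Y$ has a jointly continuous local time. Condition \eqref{approx} is closed under uniform convergence. Hence $Y$ is a $(C\eta^{2\kappa},\eta)$-solution with probability at least $1-C\eta^2$, and letting $\eta\to0$ gives \eqref{eq:nu}.

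Finally, for fixed $\eta$ the functions $\nu_n^\eta$ are uniformly bounded and uniformly Lipschitz, and they converge pointwise to $\nu^\eta$. So $Z^{\nu_n,\eta}\to Z^{\nu,\eta}$, and \eqref{cauchy} gives the last claim.
\end{proof}

\section{Limits of the Euler scheme}\label{sec:euler}
Let $t_k=k/n$. For a coefficient $\sigma_n$, the Euler scheme is
\begin{equation}\label{euler}
X^n_t=X^n_{t_k}+\sigma_n(X^n_{t_k})(B_t-B_{t_k}),\qquad t_k\le t\le t_{k+1}.
\end{equation}
We extend the family $Y^\beta$ to $\beta=\pm\infty$. With $w=y+B$ and $\tau=\inf\{t\ge0:w_t\ge0\}$, set
\begin{equation}\label{refl}
Y^{\infty}_t=w_t\quad(t\le\tau),\qquad Y^\infty_t=w_t+\max_{\tau\le s\le t}(-w_s)_+\quad(t\ge\tau).
\end{equation}
Thus $Y^\infty$ moves freely until it reaches $[0,\infty)$, and is then reflected in the sense of Skorokhod. The process $-Y^{-\infty}$ is defined in the same way from $-w$.

The following is our main theorem. It is proved in Subsection \ref{sub:main}.

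\begin{theorem}\label{thm:main}
Let $H<\frac12$, $\sigma_n(x)=\alpha_{+,n}\1_{x\ge0}+\alpha_{-,n}\1_{x<0}$ and $X_0^n=\sigma_n(y)y$. Suppose that $\alpha_{\pm,n}\to\alpha_\pm\in(0,\infty)$ and
$$
\beta_n=n^{1-2H}\,\frac{\alpha_{-,n}-\alpha_{+,n}}{\alpha_{-,n}+\alpha_{+,n}}\to\beta\in[-\infty,\infty].
$$
Then, uniformly on compact intervals in probability,
$$
X^n\to\alpha_+Y^\beta\1_{Y^\beta>0}+\alpha_-Y^\beta\1_{Y^\beta<0}.
$$
\end{theorem}

\begin{remark}
A finite $\beta$ forces $\alpha_+=\alpha_-$. For fixed $\alpha_+<\alpha_-$ and $X_0^n=0$, the limit is $\alpha_+(B_t-\min_{s\le t}B_s)$. It does not depend on $\alpha_-$, and it differs from the oscillating process $\alpha_+B\1_{B>0}+\alpha_-B\1_{B<0}$ given by the ordinary chain rule.
\end{remark}

The result for finite $\beta$ holds for any number of regions, and indeed for general coefficients of bounded variation.

\begin{assumption}\label{ass}
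The functions $\sigma_n$ are positive and right-continuous, $\sigma_n(0)=1$, and $1/\sigma_n$ has bounded variation. The measures $\nu_n=\frac12n^{1-2H}d(1/\sigma_n)$ satisfy $\sup_n\|\nu_n\|<\infty$ and converge vaguely to $\nu$.
\end{assumption}

\begin{theorem}\label{thm:bv}
Let $H<\frac12$. Under Assumption \ref{ass}, if the deterministic initial values $X_0^n$ tend to $y$, then $X^n$ converges to the solution of \eqref{eq:nu}.
\end{theorem}

\begin{remark}
Every finite signed measure $\nu$ occurs. If $F$ is its distribution function, take $1/\sigma_n=1+2n^{2H-1}(F-F(0))$ for large $n$.
\end{remark}

The result for infinite $\beta$ relies on the next theorem.

\begin{theorem}\label{thm:refl}
Let $H<\frac12$ and $y\in\R$. Then $Y^\beta\to Y^{\pm\infty}$ as $\beta\to\pm\infty$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:bv}}\label{sub:bv}
Put $\eta=n^{-H}$, $\ell=n^{\kappa-1}$ and $\rho=n^{-\kappa}$, so that $\ell/\eta^2=n^{-7\kappa}$. Write $\Delta_kB=B_{t_{k+1}}-B_{t_k}$. By scaling, stationarity and Gaussian tail bounds, with probability tending to one,
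\begin{equation}\label{typical}
\max_k\osc_{[t_k,t_{k+1}]}B\le\eta\log n,\qquad\sup_{0\le s\le T,\ \ell/2\le x\le\ell}|\partial_xS_s(x)|\le\ell^{H-1}\log n .
\end{equation}
All terms $o(\cdot)$ and $O(\cdot)$ below have deterministic bounds that are uniform in time and space.

Let $\psi(x,z)=(x+z)_+-x_+-z\1_{x\ge0}$. This function is positively homogeneous, $0\le\psi(x,z)\le|z|\1_{|x|\le|z|}$, and $\int\psi(x,z)\,dx=z^2/2$. Put $\Lambda_n(x)=\int_0^xda/\sigma_n(a)$. Let $K^n$ be the linear interpolation of the values $\Lambda_n(X^n_{t_k})-B_{t_k}$, and let $U^n=B+K^n$. Then we have the discrete Tanaka formula
\begin{equation}\label{tanaka}
K^n_{t_{k+1}}-K^n_{t_k}=\int\psi\big(X^n_{t_k}-a,\sigma_n(X^n_{t_k})\Delta_kB\big)\,d(1/\sigma_n)(a).
\end{equation}

Let $\psi^+(x,z)$ and $\psi^-(x,z)$ be $\1_{|z|\le\log n}$ times, respectively, the supremum and the infimum of $\psi(x+e,z+e')$ over $|e|,|e'|\le\rho$. They are bounded by $2\log n$ and vanish for $|x|>2\log n$. Since $\psi$ has variation $2|z|$ in $x$ and is Lipschitz in $z$,
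\begin{equation}\label{psi}
\int\psi^\pm(x,z)\,dx=\tfrac12z^2\1_{|z|\le\log n}+o(1).
\end{equation}
For $r\ge\ell$, let $K^*_r$ be the value of $K^n$ at the last grid point not exceeding $r-\ell$. Given a positive measure $\mu$ and $r\in[t_{k+1},t_{k+2})$, define
$$
\xi^\pm_r=\frac2\eta\int\psi^\pm\Big(\frac{B_{t_k}+K_r^*-a}\eta,\frac{\Delta_kB}\eta\Big)\mu(da),\qquad\xi^0_r=\mu^\eta(B_r+K^*_r).
$$
The following lemma uses only that $K^*_r$ is $\F_{r-\ell}$-measurable. In particular, it does not require Assumption \ref{ass}.

\begin{lemma}\label{lem:cross}
Let $\mu=\mu_n$ be deterministic, with bounded mass. With probability tending to one, all $I\subset[\ell,T]$ satisfy
$$
\Big|\int_I(\xi^\pm_r-\xi^0_r)\,dr\Big|\le o(1)\int_I\xi^0_r\,dr+o(\eta).
$$
\end{lemma}
\begin{proof}
The three processes are adapted and bounded by $C\eta^{-1}\log n$. The additive error in Lemma \ref{lem:chernoff} is thus $O(\eta n^{-5\kappa}\log n)=o(\eta)$. So it suffices to show that, on \eqref{typical}, all three conditional expectations given $\F_s$, $s=r-\ell$, equal
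\begin{equation}\label{target}
(1+o(1))\,\mu*p_\ell(m)+O(1/n),\qquad m=\E[B_r\mid\F_s]+K^*_r .
\end{equation}
We use an elementary fact. Change the mean of $p_\ell$ by $O(\eta\log^2n)$ and its variance by a factor $1+O(n^{-c})$, $c>0$. The resulting density is $(1+o(1))p_\ell+O(1/n)$. Indeed, $\eta=n^{-\kappa H}\ell^H$, so the ratio tends to one on $|x|\le\ell^H\log n$, and elsewhere both densities are $O(1/n)$. This fact and the exponential tail of $\phi$ give \eqref{target} for $\xi^0$.

For $\xi^\pm$, condition on $\F_s$. By \eqref{typical}, the conditional means of $\Delta_kB$ and $B_r-B_{t_k}$ are $o(\eta)$. The variable $\E[\Delta_kB\mid\F_s]$ has standard deviation $O(\ell^{H-1}/n)$, and $\Cov(B_{t_k}-B_s,\Delta_kB)=O(\eta^2)$. Hence
$$
\Var(\Delta_kB\mid\F_s)=(1+o(1))\eta^2,\qquad\Cov(B_{t_k},\Delta_kB\mid\F_s)=O(\eta^2).
$$
Condition further on $\Delta_kB$, with $|\Delta_kB|\le\eta\log n$. Then $B_{t_k}+K^*_r$ is Gaussian with mean $m+O(\eta\log n)$ and variance $(1+O(n^{-2H\kappa}))\Var R_0(\ell)$. Its density within distance $2\eta\log n$ of $a$ is therefore $(1+o(1))p_\ell(m-a)+O(1/n)$. Integrating with \eqref{psi}, and then over $\Delta_kB$ and $\mu$, gives \eqref{target}.
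\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bv}]
We work on \eqref{typical}. We have $\sigma_n=1+O(n^{-8\kappa})$. By \eqref{tanaka}, the slope of $K^n$ on $(t_k,t_{k+1})$ is
\begin{equation}\label{slope}
\frac2{\eta^2}\int\psi\big(X^n_{t_k}-a,\sigma_n(X^n_{t_k})\Delta_kB\big)\,\nu_n(da)=O(\eta^{-1}\log n).
\end{equation}
Hence $K^n$ varies by $o(\rho\eta)$ on intervals of length $2\ell$. Moreover, $X^n_{t_k}-a=\theta\,(U^n_{t_k}-\Lambda_n(a))$ with $\theta=1+O(n^{-8\kappa})$.

Let $\tilde\nu_n$ be the image of $\nu_n$ under $\Lambda_n$, and let $\mu$ be its positive part. By homogeneity of $\psi$, the contribution of the positive part of $\nu_n$ to \eqref{slope} lies between $(1-o(1))\xi_r^-$ and $(1+o(1))\xi_r^+$, for $r\in[t_{k+1},t_{k+2})$ with $r\ge\ell$. Also $\xi_r^0=(1+o(1))\mu^\eta(U^n_r)$. The negative part is handled in the same way. Omitting $[0,\ell]$ and shifting the endpoints of $I$ by $1/n$ costs $o(\eta)$.

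Lemma \ref{lem:cross} now shows that, with probability tending to one, $U^n$ is an $(o(1),\eta)$-solution for $\tilde\nu_n$. Its initial value tends to $y$, and $\tilde\nu_n\to\nu$ vaguely. By \eqref{stab} and Theorem \ref{thm:wp}, $U^n$ converges to the solution of \eqref{eq:nu}. So does $X^n$, since $\Lambda_n(X^n)-U^n=O(\eta\log n)$ and $\Lambda_n^{-1}$ tends locally uniformly to the identity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:refl}}
By symmetry we consider $\beta\to+\infty$. The process $Y^\beta$ is nondecreasing in $\beta$. Its drift $K^\beta=Y^\beta-B$ is nondecreasing in time and grows only at zeros of $Y^\beta$. Considering the first and last zero in $I$ gives $K^\beta(I)\le\osc_IB$. Hence $Y^\beta$ converges to a continuous adapted process $Y=B+K$, where
\begin{equation}\label{limit}
K\text{ is nondecreasing},\qquad dK\text{ is carried by }\{Y=0\},\qquad K(I)\le\osc_IB .
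\end{equation}
The task is to show that $Y$ cannot pass from positive to negative values.

We abbreviate $Z^{\beta\delta_0,\eta}$ to $Z^{\beta,\eta}$. For any continuous path $w$, let $Z^{\beta,\eta}(w)$ solve $Z=w+\beta\int_0^\cdot\phi_\eta(Z_r)\,dr$, and put
$$
\Phi_t(w)=\sup_{\beta>0}\ \limsup_{\eta\to0}Z_t^{\beta,\eta}(w).
$$
The map $\Phi$ is Borel and commutes with the scaling $w\mapsto v^{-H}w(v\,\cdot)$. By Corollary \ref{cor:approx} and Lemma \ref{lem:compare}, almost surely, for each integer $\beta\ge1$ and all small $\eta$,
$$
Z^{\beta/2,\eta}-\eta\le Y^\beta\le Z^{2\beta,\eta}+\eta .
$$
So $Y=\Phi(y+B)$, and the same holds with $\liminf$ in the definition of $\Phi$. Comparison of ordinary differential equations now gives, almost surely and for all $s,t\geq0$ and $y'\in\R$,
\begin{equation}\label{flow}
\begin{aligned}
Y_s<y'\ &\Longrightarrow\ Y_{s+t}\le\Phi_t(y'+B_{s+\cdot}-B_s),\\
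Y_s>y'\ &\Longrightarrow\ Y_{s+t}\ge\Phi_t(y'+B_{s+\cdot}-B_s).
\end{aligned}
\end{equation}

For $s\ge0$ and $v>0$, let
$$
g_{s,v}(r)=\sqrt{2-2H}\,v^{H-1}(r-s)^{-h}\1_{[s,s+v]}(r),\qquad\chi_{s,v}=\int g_{s,v}\,dW .
$$
The variable $\chi_{s,v}$ is standard normal and independent of $\F_s$. Adding $g_{s,v}$ to $\dot W$ leaves $B$ unchanged on $[0,s]$, and adds $c_0v^{H-1}(r-s)$ to $B_r$ for $r\in[s,s+v]$. Here $c_0=c_0(H)>0$. Define
$$
\mathcal A^N_{s,v}=\big\{Y_{s+v}<0,\ \ Y_s+B_{s+v}-B_s>-c_0Nv^H,\ \ |\chi_{s,v}|\le N\big\}.
$$
On this event $Y_{s+v}$ is negative, but a push of bounded size at scale $v$ would make it positive. The next lemma is the key estimate. Sums over $v$ run over $v=2^{-j}$, $j\ge1$.

\begin{lemma}\label{lem:sum}
Let $y=0$. For every $N>0$,
$$
\sum_vv^{H-1}\int_0^{1/2}\P(\mathcal A^N_{s,v})\,ds<\infty .
$$
\end{lemma}
\begin{proof}
Let $u\downarrow0$ and put $\beta=u^{2H-1}$. Choose $\eta=\eta(u)\to0$ so fast that $Z=Z^{\beta,\eta}$ converges to $Y$ and $\beta\phi_\eta(1)\le1$. Write $Z=B+\tilde K$. Considering the first and last visit of $Z$ to $[-1,1]$ gives $\tilde K_2\le\osc_{[0,2]}B+4$. Constants below do not depend on $u$.

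Let $q=\phi_\eta*p_u$, and let $G$ be a primitive of its distribution function, so that $G''=q$ and $0\le G'\le1$. Put
$$
m_t=\tilde K_t+\E[B_{t+u}\mid\F_t]=Z_t+S_t(u).
$$
Since $\int_0^2\phi_\eta(Z_r)\,dr=\tilde K_2/\beta$, Lemma \ref{lem:mean} gives
\begin{equation}\label{small}
\E\int_0^1q(m_t)\,dt=\int_0^1\E\phi_\eta(B_{t+u}+\tilde K_t)\,dt\le Cu^{1-2H}.
\end{equation}
The process $m$ is a semimartingale:
$$
dm_t=d\tilde K_t+c_Hu^h\,dW_t+\theta_t\,dt,\qquad\theta_t=c_Hh\int_{-\infty}^t(t+u-r)^{h-1}\,dW_r .
$$
Apply It\^o's formula to $G(m)$. The second-order term is bounded in expectation by \eqref{small}, since $2h=2H-1$. The boundary terms and the integral against $d\tilde K$ are also bounded in expectation. Therefore
\begin{equation}\label{ito}
-\int_0^1\E[G'(m_t)\theta_t]\,dt\le C .
\end{equation}

We now integrate by parts. Note that $\theta_t=\partial_u\E[B_{t+u}\mid\F_t]$. Hence, for $0\le r\le t$,
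$$
\partial_r\Cov(B_r,\theta_t)=-H(1-2H)(t+u-r)^{2H-2},
$$
and $|\Cov(S_t(u),\theta_t)|=Cu^{2H-1}$ by scaling. The derivative of $Z_t$ with respect to an absolutely continuous perturbation $f$ of $B$, $f(0)=0$, is $\int_0^tJ_{r,t}f'(r)\,dr$, where
$$
J_{r,t}=\exp\Big(\beta\int_r^t\phi_\eta'(Z_x)\,dx\Big)>0 .
$$
Gaussian integration by parts thus gives
$$
-\E[G'(m_t)\theta_t]=\E\Big[q(m_t)\Big(H(1-2H)\int_0^t\frac{J_{r,t}\,dr}{(t+u-r)^{2-2H}}-\Cov(S_t(u),\theta_t)\Big)\Big].
$$
Since $H(1-2H)>0$, \eqref{small} and \eqref{ito} imply
$$
\E\int_0^1q(m_t)\int_0^tJ_{r,t}\,(t+u-r)^{2H-2}\,dr\,dt\le C .
$$
The kernel dominates $c\sum_{v\ge u}v^{2H-2}\1_{t-r\le v}$. Writing $t=s+v$ and $D_{s,v}=c_0v^{H-1}q(m_t)\int_s^tJ_{r,t}\,dr\ge0$, we conclude that
\begin{equation}\label{influence}
\sum_{v\ge u}v^{H-1}\int_0^{1/2}\E D_{s,v}\,ds\le C .
\end{equation}

Fix $s$ and $v$, and let a superscript $z$ indicate that $zg_{s,v}$ has been added to $\dot W$. The kernel of $S_t(u)$ is negative, so this shift decreases $S_t(u)$, by at most $Czu^H$. Hence $\partial_zG'(m^z_t)\le D^z_{s,v}$. By the Cameron--Martin formula,
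\begin{align*}
\E\big[\1_{|\chi_{s,v}|\le N}\big(G'(m_t^N)-G'(m_t)\big)_+\big]
&\le\int_0^N\E\big[\1_{|\chi_{s,v}|\le N}D^z_{s,v}\big]\,dz\\
&\le Ne^{2N^2}\,\E D_{s,v}.
\end{align*}
As $u\to0$, we have $S_t(u)\to0$ in probability, and $G'(x)\to\1_{x>0}$ uniformly away from zero. Since the drift is nonnegative, $Z_t^N\ge Z_s+B_t-B_s+c_0Nv^H$. On $\mathcal A^N_{s,v}$ it follows that $G'(m_t)\to0$ and $G'(m_t^N)\to1$ in probability. So $\P(\mathcal A^N_{s,v})\le Ne^{2N^2}\liminf_{u\to0}\E D_{s,v}$. Fatou's lemma and \eqref{influence} finish the proof.
\end{proof}

Zeros of $Y$ may be exceptional times for $B$. We therefore need to know that every time has many scales at which $B$ behaves moderately. Put
$$
\Theta(t,v)=\sup_{z\in\R}\frac{|B_{t+vz}-B_t|}{v^H\sqrt{1+|z|}} .
$$
Observe that $\Theta(s,v)\le3\Theta(t,v)$ if $|s-t|\le v$.

\begin{lemma}\label{lem:slow}
There is a constant $\varrho$ such that, almost surely, every $t\in[0,1]$ satisfies $\Theta(t,2^{-j})\le\varrho$ for infinitely many $j$.
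\end{lemma}
\begin{proof}
Fix $t$. The seminorm $\Sigma=\sum_{j=k+1}^{2k}\Theta(t,2^{-j})$ of $B$ has mean $Ck$. The squared Cameron--Martin norm $\|f\|^2$ for the two-sided process $B$ is a multiple of
$$
\iint\frac{|f(x)-f(x')|^2}{|x-x'|^{2+2H}}\,dx\,dx' .
$$
For $i\in\mathbb Z$, let $a_i^2$ be the part of this integral where both $|x-t|$ and $|x'-t|$ lie in $[2^{-i-1},2^{-i}]$. By the fractional Morrey inequality, $f$ oscillates by at most $C2^{-iH}a_i$ on each of the two corresponding intervals. Hence $\Theta(t,2^{-j})$, evaluated at $f$, is at most $C\sum_i2^{-c|i-j|}a_i$, where $c=\min(H,\frac12-H)$. It follows that $\Sigma(f)\le C\sqrt k\,\|f\|$.

Gaussian concentration now gives $\P(\Sigma>\varrho k/3)\le2^{-3k}$ for a large constant $\varrho$. Take a union bound over $t\in2^{-2k}\mathbb Z\cap[0,1]$ and apply the Borel--Cantelli lemma. The observation before the lemma extends the conclusion to all $t$.
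\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:refl}]
Suppose that, for some starting point, $Y$ passes from a positive to a negative value with positive probability. By \eqref{flow} at rational $s,t,y'$, stationarity of increments and scaling, there is then $y_0>0$ with
\begin{equation}\label{leak}
\P\big(\Phi_{1/2}(y_0+B)<0\big)>0 .
\end{equation}
We show that this contradicts Lemma \ref{lem:sum}. To this end, take $y=0$. Define $\Theta^-$ like $\Theta$, with the supremum restricted to $z\le0$, and let
$$
\mathcal G_{s,v}=\big\{|Y_s|\le6\varrho v^H,\ \Theta^-(s,v)\le3\varrho\big\}\in\F_s .
$$

We first claim that, for a constant $c>0$ independent of $s$ and $v$,
\begin{equation}\label{retry}
\P(Y_{s+v}<0\mid\F_s)\ge c\quad\text{on }\mathcal G_{s,v}.
\end{equation}
By scaling we may assume $v=1$. The prediction formula for $H<\frac12$ (see \cite{NP}) states that
$$
S_s(x)=\frac{\cos\pi H}\pi\int_0^\infty\frac{(x/z)^{H+1/2}}{x+z}\,(B_{s-z}-B_s)\,dz .
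$$
On $\mathcal G_{s,1}$ it shows that $|S_s|\le C\varrho$ on $[0,1]$ and $|S_s'|\le C\varrho$ on $[\frac18,1]$. Using a cutoff, write $S_s=S^1+S^2$ on $[0,1]$. Here $S^1$ is supported in $[0,\frac14]$ and bounded by $C\varrho$, while $S^2$ is $C\varrho$-Lipschitz and $S^2(0)=0$. By \eqref{beta}, Lipschitz functions vanishing at zero belong to the Cameron--Martin space of $R_0$ on $[0,1]$, with norm bounded by a multiple of the Lipschitz constant.

For $b>0$, let $\mathcal E$ be the set of continuous paths $f$ on $[0,1]$ such that
$$
\sup_{x\le1/2}|f(x)+bx|<y_0/3,\qquad\Phi_{1/2}\big(y_0+f(\tfrac12+\cdot)-f(\tfrac12)\big)<0 .
$$
The second condition has positive probability for $B$, by \eqref{leak}. It also has positive probability for $R_0$, because $B=R_0+S_0$ and $S_0$ is independent of $R_0$ and Lipschitz on $[\frac12,1]$. It is unaffected by Lipschitz shifts that are constant on $[\frac12,1]$, and countably many such shifts suffice to bring any path starting from zero into the first condition. Hence $\P(R_0\in\mathcal E)>0$. By the Cameron--Martin formula, $\P(R_s+S^2\in\mathcal E\mid\F_s)\ge c$ on $\mathcal G_{s,1}$.

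Suppose that $R_s+S^2\in\mathcal E$. By \eqref{limit},
$$
Y_{s+1/2}\le\max\Big(Y_s+B_{s+1/2}-B_s,\ \sup_{0\le x\le1/2}(B_{s+1/2}-B_{s+x})\Big).
$$
For $x\ge\frac14$ the last increment is at most $2y_0/3$. All other terms are negative if $b$ is large in terms of $\varrho$ and $y_0$. So $Y_{s+1/2}<y_0$, and \eqref{flow} gives $Y_{s+1}<0$. This proves \eqref{retry}.

On $\mathcal G_{s,v}$ we also have $Y_s+B_{s+v}-B_s\ge R_s(v)-C\varrho v^H$. For a large fixed $N$, therefore, $\P(\mathcal A^N_{s,v})\ge\frac c2\P(\mathcal G_{s,v})$. Lemma \ref{lem:sum} yields
\begin{equation}\label{finite}
\sum_vv^{H-1}\int_0^{1/2}\1_{\mathcal G_{s,v}}\,ds<\infty\quad\text{almost surely.}
\end{equation}

Call a dyadic interval $I\subset[0,\frac12]$ of length $v$ good if it contains a zero $t$ of $Y$ with $\Theta(t,v)\le\varrho$. Then $K(I)\le\osc_IB\le3\varrho v^H$, and $\mathcal G_{s,v}$ holds for every $s\in I$. Thus
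$$
K(I)\le3\varrho\,v^{H-1}\int_I\1_{\mathcal G_{s,v}}\,ds ,
$$
and by \eqref{finite} the sum of $K(I)$ over all good intervals is finite. By Lemma \ref{lem:slow} and \eqref{limit}, however, $dK$-almost every $t\le\frac12$ lies in infinitely many good intervals. So $K_{1/2}=0$ almost surely. As $B\le Y^1\le Y$, this forces $Y^1=B$ on $[0,\frac12]$, and hence $L^0_{1/2}(B)=0$. That is impossible, because $\E L^0_{1/2}(B)=\int_0^{1/2}(2\pi t^{2H})^{-1/2}dt>0$.

We have shown that, for every $y$, the process $Y$ almost surely stays nonnegative after taking a positive value. By \eqref{limit}, $Y=w$ up to time $\tau$, and $Y\ge w$ always. The maximum of $B$ over $[0,t]$ has no atoms for $t>0$, so $w$ takes positive values immediately after $\tau$. Hence $Y\ge0$ from time $\tau$ on. Together with \eqref{limit}, Skorokhod's lemma identifies $Y$ with \eqref{refl}.
\end{proof}

\subsection{The case of two values: proof of Theorem \ref{thm:main}}\label{sub:main}
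For finite $\beta$, apply Theorem \ref{thm:bv} to $X^n/\alpha_{+,n}$. The corresponding measure is $\frac12n^{1-2H}(1-\alpha_{+,n}/\alpha_{-,n})\delta_0$, which tends to $\beta\delta_0$.

Let $\beta=+\infty$. We use the notation of Subsection \ref{sub:bv}, with $\mu=\delta_0$, and work on \eqref{typical}. Now $X^n_{t_k}=\sigma_n(X^n_{t_k})U^n_{t_k}$. By \eqref{tanaka} and homogeneity, for large $n$,
\begin{equation}\label{two}
\beta_nn^{2H-1}\,\psi(U^n_{t_k},\Delta_kB)\le K^n_{t_{k+1}}-K^n_{t_k}\le C\psi(U^n_{t_k},\Delta_kB).
\end{equation}
Thus $K^n$ is nondecreasing. If it increases during step $k$, then $t_{k+1}\ge\tau$ and $|U^n_{t_{k+1}}|\le C\eta\log n$. Looking at the last such step before a given time, we obtain
\begin{equation}\label{upper}
U^n\le Y^\infty+C\eta\log n .
\end{equation}

For the lower bound, fix $\gamma\in(0,\infty)$ and take $n$ so large that $\beta_n\ge2\gamma$. Given $I$, let $I'$ consist of those $r\in I$ with $r\ge\inf I+2\ell$. Let $E$ be the set of $r\in I'$ for which $K^n_r-K^n_{r-2\ell}>\rho\eta$. Integrating this inequality gives $|E|\le2\ell K^n(I)/(\rho\eta)$, so
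$$
|E|\,\eta^{-1}\log n=o(1)K^n(I).
$$
For almost every $r\in I'\setminus E$ we have $\phi_\eta(U_r^n)\le e^\rho\xi_r^0$. By \eqref{two}, the slope of $K^n$ at $r-1/n$ is then at least $\gamma\xi_r^-$. Both $\phi_\eta$ and $\xi^-$ are $O(\eta^{-1}\log n)$ everywhere. Hence, by Lemma \ref{lem:cross}, with probability tending to one and for all $I$,
\begin{align*}
\int_I\phi_\eta(U_r^n)\,dr&\le(1+o(1))\int_{I'}\xi_r^-\,dr+o(1)K^n(I)+o(\eta)\\
&\le\big(\gamma^{-1}+o(1)\big)K^n(I)+o(\eta).
\end{align*}
This is the left inequality in \eqref{approx} for $\nu=\gamma\delta_0$ and $\eps=o(1)$. Lemma \ref{lem:compare} and Theorem \ref{thm:wp} give $\sup_{t\le T}(Y_t^\gamma-U_t^n)_+\to0$ in probability.

Letting $\gamma\to\infty$ and using Theorem \ref{thm:refl} and \eqref{upper}, we get $U^n\to Y^\infty$. Finally, $\Lambda_n(X^n)-U^n=O(\eta\log n)$, and $\Lambda_n^{-1}(x)\to\alpha_+x\1_{x>0}+\alpha_-x\1_{x<0}$ locally uniformly. This proves the claim for $\beta=+\infty$.

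The argument does not depend on which of the two values $\sigma_n$ takes at zero. The case $\beta=-\infty$ therefore follows by changing the signs of $X^n$ and $B$. \qed

\section{Discussion}\label{sec:disc}
For $H<\frac12$, we have identified the limit of the Euler scheme for the oscillating equation in every regime of the parameter \eqref{betan}. The Brownian formula for the skewness survives once it is multiplied by $n^{1-2H}$, and fixed distinct parameters lead to total reflection.

Our arguments give no rate of convergence, and we have not treated $H>\frac12$, where the correlation used in Lemma \ref{lem:sum} has the opposite sign. It would also be natural to find the limit for a fixed coefficient with many jumps, and to estimate the skewness $\beta$ from observations of the scheme.

\end{document}
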